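# Quadratic Decision Rules over Three Ellipsoids Require Conic Reformulations of Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage adjustable robust linear programs with quadratic decision rules have small exact semi-definite programming (SDP) reformulations when the uncertainty set is one ellipsoid. We prove that this fails for three ellipsoids, even approximately, although the robust constraints can still be separated in polynomial time. For an explicit intersection of three concentric, axis-parallel ellipsoids in $\mathbb R^l$, every SDP reformulation of relative accuracy $\varepsilon$ has size at least $(1/\varepsilon)^{c\min\{l,\varepsilon^{-c}\}}$, where $c>0$ is an absolute constant. When $\varepsilon\le l^{-1/c}$, this matches discretization of the uncertainty set up to the constant in the exponent. We deduce that an explicit two-stage problem of size polynomial in $l$ has a first-stage feasible set whose SDP descriptions all have size at least $l^{l}$.

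**Keywords:** adjustable robust optimization; quadratic decision rules; intersection of ellipsoids; semi-definite programs; extension complexity

## 1. Introduction

We study the two-stage linear Adjustable Robust Optimization (ARO) problem

$$
(P)\qquad \min_{x,\,y(\cdot)}\ c^Tx\quad\text{s.t.}\quad A(z)x+By(z)\le d(z)\quad\forall z\in\mathcal Z ,
$$

where $A(\cdot)$ and $d(\cdot)$ are affine and $\mathcal Z\subset\mathbb R^l$ is an intersection of ellipsoids. A Quadratic Decision Rule (QDR) restricts each component of $y(\cdot)$ to a polynomial of degree at most two. Every constraint of $(P)$ then says that a quadratic polynomial is nonnegative on $\mathcal Z$.

For one ellipsoid, the $\mathcal S$-lemma turns each constraint into a linear matrix inequality of order $l+1$. This gives the exact SDP reformulations of Woolnough, Jeyakumar and Li [1]; see also [2]. The paper [1] ends by asking about the tractability of QDRs over intersections of ellipsoids.

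When the number of ellipsoids is fixed, computational complexity is no obstacle. A quadratic can then be minimized over $\mathcal Z$, with feasibility and optimality tolerance $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$ [3, 4]. So the robust constraints can be separated efficiently. These algorithms are algebraic, however, and do not produce a conic program. The approximate $\mathcal S$-lemma [5] produces one, but loses a constant factor. Stronger relaxations are known, and are exact in special cases such as two balls [6, 7]. One might therefore hope for small SDPs of arbitrary accuracy, in the way that the second order cone has small polyhedral approximations [8].

We rule this out and make the following contributions.

**(i)** For three explicit ellipsoids, every SDP reformulation of accuracy $\varepsilon$ has size at least $(1/\varepsilon)^{c\min\{l,\varepsilon^{-c}\}}$. In particular, none has size polynomial in $l$ and $1/\varepsilon$. For $\varepsilon\le l^{-1/c}$, the optimal size is $(1/\varepsilon)^{\Theta(l)}$.

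**(ii)** The bound persists if the SDP only has to describe the first-stage decisions. For an explicit ARO problem of size polynomial in $l$, it must have size at least $l^l$.

Two kinds of SDP lower bounds precede ours. Scheiderer [9] showed that some convex semialgebraic sets have no exact SDP description; see also [10]. Those results do not bound the size of approximations. Size bounds were proved for cut polytopes and constraint satisfaction by Lee, Raghavendra and Steurer [11], and have recently been strengthened and extended [12, 13, 14]. Closest in spirit is the exponential bound for perfect matching [15], which also concerns a polynomial-time problem. Our set is continuous and is defined by only three quadratic inequalities.

The proof has two parts. We first average an arbitrary small SDP over symmetries until its slack factorization becomes polynomial in both arguments. This is related to the Radon transform estimates of Klartag and Regev [16] and to quasirandomness of groups [17]. We then show that such a polynomial factorization cannot exist. This part uses Scheiderer's idea [9] of shrinking a polynomial that is not a sum of squares, and the idea from [11] of building smooth factors from functions of an averaged test matrix. Its main ingredient is a regularity estimate for matrix square roots that depends only logarithmically on the matrix order.

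Section 2 states the main theorem and derives its consequences for ARO. Section 3 excludes polynomial factorizations. Section 4 carries out the averaging and completes the proof. Section 5 concludes.

## 2. Quadratic Decision Rules & Lower Bounds for Conic Reformulations

We write $\mathbb S_N$ for the real symmetric $N\times N$ matrices. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. From now on $c$ and $C$ denote positive absolute constants, which may change from line to line. Diagonally dominant matrices are understood to have nonnegative diagonal.

For $l=3n$, write $z=(z^1,z^2,z^3)$ with $z^i\in\mathbb R^n$, and put

$$
\mathcal Z_l=\{z\in\mathbb R^l:\ \|z\|^2+\|z^i\|^2\le4,\quad i=1,2,3\}.
$$

This set contains the unit ball and lies in the ball of radius $\sqrt3$.

**Definition 2.1 (SDP Size).** The SDP size of a set is the least $N$ such that the set is an affine image of $\{w:L(w)\succeq0\}$ for some affine map $L$ into $\mathbb S_N$.

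The number of auxiliary variables and the real coefficients are unrestricted. Linear and second order cone constraints count as diagonal blocks. Affine images and affine sections do not increase the SDP size.

**Definition 2.2 (Accuracy).** A set $\mathcal S\subset\mathbb S_l$ is *$\varepsilon$-accurate* if

* (A) every $Q\in\mathcal S$ satisfies $z^TQz\le1$ on $\mathcal Z_l$, and
* (B) $\mathcal S$ contains every $Q\succeq0$ that satisfies $z^TQz\le1-\varepsilon$ on $\mathcal Z_l$.

Thus $\mathcal S$ is a safe approximation of the single robust constraint $y(z)\le1$ for the rule $y(z)=z^TQz$. As in [1], a reformulation describes the constraint system and does not depend on the objective.

**Theorem 2.3 (Three Ellipsoids and SDP Size).** *There are constants $c,\varepsilon_0>0$ and $l_0$ such that the following hold whenever $l\ge l_0$ is divisible by $3$ and $0<\varepsilon\le\varepsilon_0$.*

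*(a) Every $\varepsilon$-accurate set has SDP size at least*

$$
(1/\varepsilon)^{\,c\min\{l,\ \varepsilon^{-c}\}}. \tag{2.1}
$$

*This remains true if (B) is required only for diagonally dominant $Q$.*

*(b) Some $\varepsilon$-accurate set has SDP size at most $l+(5/\varepsilon)^l$.*

*Proof of (b).* Choose an $(\varepsilon/2)$-net of $\mathcal Z_l$, in the norm whose unit ball is $\mathcal Z_l$, with at most $(5/\varepsilon)^l$ points. Let $\mathcal S$ consist of the $Q\succeq0$ with $z^TQz\le1-\varepsilon$ on the net. Then (B) is clear. Since $(z^TQz)^{1/2}$ is a seminorm, each $Q\in\mathcal S$ satisfies $z^TQz\le(1-\varepsilon)/(1-\varepsilon/2)^2\le1$ on $\mathcal Z_l$. ∎

Part (a) is proved in Section 4. We first apply it to reformulations that need not represent the decision rule at all.

**First-stage decisions.** Let $\mathcal V$ consist of the $l^2$ vectors $e_a$ and $e_a\pm e_b$ with $a<b$. Put $\kappa=\lceil\sqrt{l/\varepsilon}\rceil$ and $\Gamma=\{j/\kappa: j\in\mathbb Z,\ |j|\le3\kappa\}$. Consider the instance of $(P)$ with constraints

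$$
x\ge0,\qquad \sum_{v\in\mathcal V}y_v(z)\le1,\qquad y_v(z)\ge x_v\,(2s\,v^Tz-s^2)\quad(v\in\mathcal V,\ s\in\Gamma), \tag{2.2}
$$

for all $z\in\mathcal Z_l$. Let $\mathcal X$ be the set of $x$ for which some QDR satisfies (2.2).

**Corollary 2.4 (An Explicit ARO Problem).** *For $l,\varepsilon$ as in Theorem 2.3, every set $\mathcal X'$ with $(1-\varepsilon/2)\mathcal X\subset\mathcal X'\subset\mathcal X$ has SDP size at least (2.1). For large $l$ and $\varepsilon=l^{-1/c}$, the system (2.2) has size polynomial in $l$, while $\mathcal X$ has SDP size at least $l^l$.*

*Proof.* Put $Q(x)=\sum_vx_vvv^T$ and $m(x)=\max_{z\in\mathcal Z_l}z^TQ(x)z$. As $x$ ranges over the nonnegative orthant, $Q(x)$ ranges over all diagonally dominant matrices.

If $x\ge0$ and $m(x)\le1$, the rule $y_v(z)=x_v(v^Tz)^2$ shows that $x\in\mathcal X$. Conversely, let $x\in\mathcal X$. On $\mathcal Z_l$ we have $|v^Tz|\le3$, so

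$$
\max_{s\in\Gamma}(2s\,v^Tz-s^2)\ge(v^Tz)^2-\frac1{4\kappa^2}.
$$

Also $\sum_vx_v\le\operatorname{tr}Q(x)\le l\,m(x)$. Hence $m(x)\le1+(\varepsilon/4)m(x)$.

It follows that $(1-\varepsilon/4)Q(\mathcal X')$ satisfies (A), and satisfies (B) for diagonally dominant matrices. Apply Theorem 2.3(a). ∎

**Remark 2.5 (Tightness factors).** Suppose an SDP accepts every quadratic that is nonnegative on $(1+\varepsilon)\mathcal Z_l$, and accepts only quadratics that are nonnegative on $\mathcal Z_l$. The matrices $Q$ for which it accepts $1-z^TQz$ form a $2\varepsilon$-accurate set. So (2.1), with $2\varepsilon$ in place of $\varepsilon$, applies to every approximate $\mathcal S$-lemma with tightness factor $1+\varepsilon$. Letting $\varepsilon\to0$ also excludes exact reformulations of any size.

**Remark 2.6 (Separable rules).** The separable QDRs of [1] keep an exact second order cone reformulation over $\mathcal Z_l$, by hidden convexity in the sense of [18]. Indeed, the convex hull of $\{(z,(z_a^2)_a):z\in\mathcal Z_l\}$ consists of the $(z,w)$ with $z_a^2\le w_a$ that satisfy the three ellipsoid constraints, written linearly in $w$. Each such point is the mean of a distribution with coordinates $\pm\sqrt{w_a}$. The lower bound is therefore caused by the cross terms of the rule.

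## 3. Polynomial Factorizations & Regularity of Matrix Square Roots

**A test quartic.** On $\mathbb R^3$ define

$$
a_1(u)=u_1^2,\qquad a_2(u)=u_2^2-u_1u_2+u_3^2,\qquad \zeta(u)=(1,u,a_1(u),a_2(u))\in\mathbb R^6 .
$$

Write $\tau=(\tau_0,\tau',\tau_4,\tau_5)\in\mathbb R^6$ with $\tau'=(\tau_1,\tau_2,\tau_3)$, and put

$$
S_j(\tau)=\tfrac14\big(\tau_0\tau_{3+j}-a_j(\tau')\big),\qquad j=1,2 .
$$

We identify these forms with their symmetric matrices. Then $\|S_j\|\le\frac12$ and $S_j(\zeta(u))=0$.

The next lemma uses the known failure of sums of squares at a cusp; compare [19].

**Lemma 3.1 (Test Quartic).** *There are a quadratic form $F$ on $\mathbb R^6$, a constant $M>0$, and a functional $\mathcal L(q)=\sum_\alpha\omega_\alpha q(u_\alpha)$ with finitely many nodes $u_\alpha\in\mathbb R^3$, such that*

1. *$F+M(|S_1|+|S_2|)\ge0$ on $\mathbb R^6$;*
2. *$\mathcal L(1)=1$, and $\mathcal L(q^2)\ge0$ for every polynomial $q$ of degree at most $500$;*
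3. *the quartic $g=F\circ\zeta$ satisfies $\mathcal L(g)<0$.*

*Proof.* The real curve $\{u:u_2=a_1(u),\ a_2(u)=0\}$ is parameterized by $(\sin^2\phi,\sin^4\phi,\sin^3\phi\cos\phi)$. On it, $u_1$ is nonnegative but is not a sum of squares of polynomials. Indeed, each polynomial being squared would vanish at the origin, so the sum would be $O(\phi^4)$.

The sums of squares of polynomials of degree at most $500$, restricted to the curve, form a closed cone. To see this, use a basis that is orthonormal for $d\phi$; the trace of a Gram matrix is then the integral of the function it represents.

Separation gives a functional $\mathcal L$ that is nonnegative on this cone and has $\mathcal L(u_1)<0$. It is a finite combination of evaluations on the curve. Adding the evaluation at the origin and rescaling, we obtain $\mathcal L(1)=1$.

Put $\beta=-\mathcal L(u_1)/2$ and

$$
F(\tau)=\tau_0\tau_1+\beta\tau_0^2+M_0\big((\tau_4-\tau_2)^2+\tau_5^2\big).
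$$

Then $\mathcal L(g)=-\beta$ for every $M_0$.

The forms $a_1,a_2$ have no common real zero other than $0$. So a nonzero common zero of $S_1$, $S_2$, $\tau_4-\tau_2$ and $\tau_5$ is a multiple of $\zeta(u)$ with $u$ on the curve. At such a point $\tau_0\tau_1+\beta\tau_0^2>0$. By compactness, for large $M_0$ the form $F$ is positive on the unit vectors with $S_1=S_2=0$. A second compactness argument gives $M$. ∎

We fix $F,M,\mathcal L,g$ for the rest of the paper. We recall three standard facts.

* **Markov's inequality.** A polynomial $A$ of degree at most $K$, with values in a normed space, satisfies $\sup\|A'\|\le K^2\sup\|A\|$ on $[-1,1]$.
* **Univariate factorization** [20]. An $\mathbb S_N$-valued polynomial that is positive semi-definite on $\mathbb R$ equals $HH^T$ for a real $N\times2N$ matrix polynomial $H$ of half its degree.
* **The Araki–Yamagami inequality** [21]. Symmetric matrices satisfy $\||A|-|B|\|_F\le\|A-B\|_F$, where $|A|=(A^2)^{1/2}$.

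The next lemma says that the square root of a matrix polynomial has, on average, more than one derivative.

**Lemma 3.2 (Regularity of Square Roots).** *Let $K,N,B\ge2$. Let $R:\mathbb R\to\mathbb S_N$ be a positive semi-definite polynomial of degree at most $K$, with $\operatorname{tr}R\le B$ on $[-1,1]$. Let $0<s\le\lambda\le\frac14$ and $\Lambda=KB\log(N/\lambda)$. Then $R^{1/2}$ is $\Lambda^C$-Lipschitz on $[-1,1]$ in the Frobenius norm, and*

$$
\int_{-3/4}^{3/4}\big\|R^{1/2}(\theta+s)-2R^{1/2}(\theta)+R^{1/2}(\theta-s)\big\|_F^2\,d\theta\le\Lambda^C\lambda^{2.2}.
$$

*Proof.* In this proof, $\lesssim$ hides a factor $\Lambda^C$. Write $R=HH^T$ and

$$
A=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}.
$$

Then $R^{1/2}$ is a diagonal block of $|A|$, and $\|A\|_F,\|A'\|_F,\|A''\|_F\lesssim1$ on $[-1,1]$. The Lipschitz bound follows. It remains to estimate second differences of $|A|$.

We may assume that $\lambda$ is below any fixed negative power of $\Lambda$, since otherwise the claim is trivial. Put $T=\lambda^{-2/5}$.

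*Step 1: few eigenvalues cross zero quickly.* For $r>0$, let $W_r(\theta)$ be the spectral projection of $A(\theta)$ onto $[-r,r]$, and let $X_r=W_rA'W_r$. Let $\nu(\theta)$ count the eigenvalues of $X_r(\theta)$ of modulus at least $\sigma$. We claim that

$$
\int_{-1}^1\nu(\theta)\,d\theta\lesssim T^{-1/2}\sigma^{-2}\qquad\text{whenever }\sigma\ge Tr. \tag{3.1}
$$

Take an arithmetic progression $(\theta_i)$ in $[-1,1]$ with spacing $h=T^{-1/2}$. Let the columns of $V_i$ be orthonormal eigenvectors for the eigenvalues counted by $\nu(\theta_i)$, and put $n_0=\sum_i\nu(\theta_i)$. Write

$$
A[\theta,\theta']=\frac{A(\theta)-A(\theta')}{\theta-\theta'},\qquad A[\theta,\theta]=A'(\theta),
$$

and form the $n_0\times n_0$ matrix $\mathbf B$ with blocks $\mathbf B_{ij}=V_i^TA[\theta_i,\theta_j]V_j$.

The diagonal blocks have all singular values at least $\sigma$. Since $\|A(\theta_i)V_i\|\le r$, the other blocks have norm at most $2r/(h|i-j|)$. The off-diagonal part therefore has norm at most $Crh^{-1}\log(1/h)\le\sigma/2$. So every singular value of $\mathbf B$ is at least $\sigma/2$.

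Expand in Chebyshev polynomials $\phi_a$:

$$
A[\theta,\theta']=\sum_{0\le a,b<K}\phi_a(\theta)\phi_b(\theta')A_{ab},\qquad\|A_{ab}\|_F\lesssim1 .
$$

Then $\mathbf B=\sum_{a,b}E_a^TA_{ab}E_b$, where $E_a=(\phi_a(\theta_j)V_j)_j$ satisfies $\|E_a\|_F^2\le n_0$. Split each $A_{ab}$ into a part of operator norm at most $\sigma/(4K^2)$ and a part of rank $\lesssim\sigma^{-2}$. This writes $\mathbf B$ as a matrix of rank $n_1\lesssim\sigma^{-2}$ plus a matrix of trace norm at most $\sigma n_0/4$.

The trace-norm distance from $\mathbf B$ to any matrix of rank $n_1$ is at least $(n_0-n_1)\sigma/2$. Hence $n_0\le2n_1\lesssim\sigma^{-2}$. Integrating over the offset of the progression proves (3.1).

*Step 2: the derivative is nearly an infinitesimal congruence.* We claim that

$$
A'=YA+AY^T+E,\qquad\|Y(\theta)\|\lesssim T,\qquad\int_{-1}^1\|E\|_F^2\,d\theta\lesssim T^{-1/2}. \tag{3.2}
$$

Let $r_j=2^j/(T^2\sqrt N)$ for $0\le j\le J$, where $J\lesssim1$ is chosen so that $r_J\ge\sup_{[-1,1]}\|A\|$. Abbreviate $W_j=W_{r_j}$ and $X_j=X_{r_j}$.

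Split $X_j=X_j^\flat+X_j^\sharp$ spectrally, with $X_j^\sharp$ carrying the eigenvalues of modulus at least $Tr_j$. Summing (3.1) over the $\lesssim1$ relevant dyadic values of $\sigma$ gives $\int\|X_j^\sharp\|_F^2\lesssim T^{-1/2}$. Also $\|X_0^\flat\|_F\le2/T$.

We have the telescoping identity

$$
A'=X_0+\sum_{j=1}^J\big(X_j-W_{j-1}X_jW_{j-1}\big).
$$

Let $E$ collect $X_0$ and all the terms coming from the $X_j^\sharp$. With $\Delta_j=W_j-W_{j-1}$, the remaining terms equal $YA+AY^T$ for

$$
Y=\sum_{j=1}^J\big(W_{j-1}+\tfrac12\Delta_j\big)X_j^\flat\,\Delta_jA^{-1}.
$$

The inverse is taken on the range of $\Delta_j$, where it has norm at most $2/r_j$. So each summand has norm at most $2T$, which proves (3.2).

*Step 3: the absolute value is smooth along congruences.* Fix $\theta$, and write $A=A(\theta)$ and $Y=Y(\theta)$. Let $\varrho=1/(10+10\|Y\|)$. For complex $w$ with $|w|\le\varrho$, put

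$$
S=I+wY,\qquad A_w=SAS^T,\qquad Z=S^{-1}S^{-T}.
$$

Then $\|Z-I\|\le\frac12$. For real $\mu\neq0$,

$$
A_w(A_w+i\mu)^{-1}=S\,A(A+i\mu)^{-1}\big(I+i\mu(Z-I)(A+i\mu)^{-1}\big)^{-1}S^{-1}.
$$

This matrix has Frobenius norm $\lesssim\min\{\sqrt N,1/|\mu|\}$ and operator norm $\lesssim\min\{1,1/|\mu|\}$. Hence

$$
\Psi(w)=\frac2\pi\int_0^\infty A_w(A_w+i\mu)^{-1}A_w(A_w-i\mu)^{-1}\,d\mu
$$

is holomorphic, with $\|\Psi(w)\|_F\lesssim1$. For real $w$ it equals $|A_w|$.

Since $1/\varrho\lesssim T$ and $\lambda T=\lambda^{3/5}$, we have $\lambda\le\varrho/2$. Cauchy's estimate gives

$$
\big\||A_s|-2|A|+|A_{-s}|\big\|_F\lesssim\lambda^2T^2 .
$$

By (3.2), $\|A(\theta\pm s)-A_{\pm s}\|_F\lesssim\lambda\|E(\theta)\|_F+\lambda^2T^2$. The Araki–Yamagami inequality now bounds the $L^2$ norm of the second difference of $|A|$ by $\lesssim\lambda T^{-1/4}+\lambda^2T^2\le2\lambda^{1.1}$. ∎

We now show that small translates of $g$ have no polynomial factorization of low degree and subexponential order.

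**Proposition 3.3 (No Polynomial Factorization).** *Let $K,N\ge2$ and $0<\delta\le\frac12$. Let $P,R:\mathbb R^3\to\mathbb S_N$ be positive semi-definite polynomials of degree at most $K$ such that*

$$
\Big|\operatorname{tr}\big(P(p)R(t)\big)-\delta^4g\Big(\frac{t-p}\delta\Big)\Big|\le\delta^{9/2}\qquad\text{for all }p,t\in[-1,1]^3. \tag{3.3}
$$

*Then $1/\delta\le(K\log(N/\delta))^C$.*

*Proof.* Here $\lesssim$ hides a power of $K\log(N/\delta)$. We may assume that $\delta$ is below any fixed negative power of this quantity. Put $\lambda=\delta^{0.99}$.

*Normalization.* By Markov's inequality, a nonnegative polynomial of degree at most $K$ on the cube is bounded by $CK^6$ times its integral. Hence $P(p)\preceq P_*:=CK^6\int_{[-1,1]^3}P$ on the cube.

Work on the range of $P_*$, and replace $P,R$ by $P_*^{-1/2}PP_*^{-1/2}$ and $P_*^{1/2}RP_*^{1/2}$. Since $g$ is a quartic, the traces in (3.3) are $O(1)$. So we now have $0\preceq P\preceq I$ and $\operatorname{tr}R\lesssim1$ on the cube. Derivatives of $P$ of any fixed order have operator norm $\lesssim1$ there.

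Fix a smooth $\chi$ supported in $[-\frac12,\frac12]^3$ with $\int\chi^2=1$, and put $U=\chi R^{1/2}$. Fix a smooth even probability density supported in $[-1,1]$. Let $U_\lambda$ be $U$ convolved with this density at scale $\lambda$ in each of the three coordinates.

The change made by each convolution is an average of second differences. Lemma 3.2, applied on axis-parallel lines, therefore gives

$$
\Big(\int\|U-U_\lambda\|_F^2\Big)^{1/2}\lesssim\lambda^{1.1}. \tag{3.4}
$$

The cutoff contributes only $\lesssim\lambda^2$, because $R^{1/2}$ is Lipschitz. Derivatives of $U_\lambda$ of a fixed order $j$ have Frobenius norm $\lesssim\lambda^{-j}$.

*A quadratic functional.* Put $G(t)=\sum_\alpha\omega_\alpha P(t-\delta u_\alpha)$. For a matrix function $W$ supported in $[-0.6,0.6]^3$, let

$$
\mathcal I(W)=\int\operatorname{tr}(W^TGW)\,dt=\int\sum_\alpha\omega_\alpha\big\|P(p)^{1/2}W(p+\delta u_\alpha)\big\|_F^2\,dp .
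$$

By (3.3) and Lemma 3.1,

$$
\mathcal I(U)=\delta^4\mathcal L(g)+O(\delta^{9/2})\le-c\delta^4. \tag{3.5}
$$

We shall find a smooth $W$ with almost as small a value, and then contradict the positivity of $\mathcal L$ on squares.

*A filter.* Let $\bar u=\sum_\alpha\omega_\alpha u_\alpha$. Since $\sum_\alpha\omega_\alpha=1$, we have $\|G(t)-P(t-\delta\bar u)\|\lesssim\delta^2$. We also have

$$
\|P(p)+P(2p'-p)-2P(p')\|\lesssim\|p-p'\|^2,
$$

and $P(2p'-p)\succeq0$. Take $p=t-\delta u_\alpha$ and $p'=t-\delta\bar u$. For $t\in[-\frac34,\frac34]^3$ we obtain

$$
G(t)\succeq-\tfrac14\lambda^2I,\qquad P(t-\delta u_\alpha)\preceq2\big(G(t)+\lambda^2I\big). \tag{3.6}
$$

Define $\Phi=\lambda^2(G+\lambda^2I)^{-1}$. Checking eigenvalues gives

$$
0\prec\Phi\preceq\tfrac43I,\qquad\Phi G\Phi\preceq G,\qquad\|\Phi G\Phi\|\le\lambda^2 .
$$

By (3.6), $\|\Phi(t)P(t-\delta u_\alpha)^{1/2}\|\le2\lambda$. By (3.3), $\|P(t-\delta u_\alpha)^{1/2}U(t)\|_F\le C\delta^2$. Since $\Phi$ commutes with $G$, it follows that

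$$
\|\Phi G\Phi\,U\|_F=\|\Phi\cdot\Phi GU\|_F\le C\lambda\delta^2 .
$$

Put $W=\Phi U_\lambda$. Expanding around $U$, and using (3.4) and $\mathcal I(\Phi U)\le\mathcal I(U)$, we find

$$
\mathcal I(W)-\mathcal I(U)\lesssim\lambda^{1.1}\cdot\lambda\delta^2+\lambda^2\cdot\lambda^{2.2}\lesssim\delta^{4.07}. \tag{3.7}
$$

*Smoothness of $W$.* Fix $t_0\in[-0.6,0.6]^3$. Put $G_0=G(t_0)+\lambda^2I$ and

$$
H(t)=G_0^{-1/2}\big(G(t)+\lambda^2I\big)G_0^{-1/2}.
$$

Then $H(t_0)=I$. Derivatives of $H$ of a fixed order $j\ge2$ have norm $\lesssim\lambda^{-2}\le\lambda^{-j}$. Since $H(t_0\pm\lambda e_i)\succeq0$, Taylor's formula also gives $\|\partial_iH(t_0)\|\lesssim\lambda^{-1}$.

Now $\Phi=\lambda^2G_0^{-1/2}H^{-1}G_0^{-1/2}$, so the $j$-th derivatives of $\Phi$ at $t_0$ have operator norm $\lesssim\lambda^{-j}$. Consequently, for $j\le501$, those of $W$ have Frobenius norm $\lesssim\lambda^{-j}$.

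For each $p$, replace $W$ in the second formula for $\mathcal I(W)$ by its Taylor polynomial of degree $500$ at $p$. The error at each node is $\lesssim(\delta/\lambda)^{501}\le\delta^5$. After the replacement, the sum over $\alpha$ is $\mathcal L$ applied to a sum of squares of polynomials of degree at most $500$, so it is nonnegative. Hence $-\mathcal I(W)\lesssim\delta^5$.

Together with (3.5) and (3.7), this gives $\delta^4\lesssim\delta^{4.07}$, which is the assertion. ∎

## 4. Three Ellipsoids: Averaging & Proof of the Lower Bound

We first recall the factorization theorem for SDP lifts [22], with a rescaling as in [23].

**Lemma 4.1 (Bounded Factorization).** *Let $\mathcal S\subset\mathbb S_l$ have SDP size $N$ and satisfy (A). Then there are Borel families of positive semi-definite matrices $P_Q,R_z\in\mathbb S_{N+1}$ such that*

$$
1-z^TQz=\operatorname{tr}(P_QR_z),\qquad\operatorname{tr}P_Q\le N+1,\qquad\operatorname{tr}R_z\le1
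$$

*for all positive semi-definite $Q\in\mathcal S$ and all $z\in\mathcal Z_l$.*

*Proof.* Restrict the defining pencil $L$ to the affine hull of its feasible set, and remove its common kernel. It is then strictly feasible. By conic duality, an affine function that is nonnegative on the feasible set has the form $\operatorname{tr}(L(w)R)+r$ with $R\succeq0$ and $r\ge0$. This gives a factorization of order at most $N+1$. The factors can be chosen semialgebraically.

Compress the factors until neither family has a common kernel. Some finite average of the $R_z$ is then positive definite. All the values $1-z^TQz$ lie in $[0,1]$, so the $P_Q$ are bounded.

Maximize the determinant over the closed convex hull of the $P_Q$. Apply a congruence that makes the maximizer $I$, and the inverse congruence to the $R_z$. First-order optimality gives $\operatorname{tr}P_Q\le N+1$. Since $I$ lies in the hull, $\operatorname{tr}R_z\le1$. Finally, pad with zeros. ∎

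**Averaging over two subgroups.** Let $E\subset D\subset\mathbb R^m$ be subspaces with $1\le\dim E\le6$ and $\dim D\ge m/3$. Write $SO(D)$ for the rotations that fix $D^\perp$ pointwise. In $\mathcal G=SO(m)^3$, consider the subgroups

$$
\mathcal K=SO(E^\perp)^3,\qquad\mathcal H=\{(h,h,h):h\in SO(D)\}.
$$

In a unitary representation $\pi$ of $\mathcal G$, let $\Pi_{\mathcal K}$ and $\Pi_{\mathcal H}$ be the averages over these subgroups. They are orthogonal projections.

The *level* of an irreducible representation of $SO(m)$ is the first coordinate of its highest weight. The level of $\pi_1\otimes\pi_2\otimes\pi_3$ is the largest of the three levels. At level $k$, every coordinate of every weight has modulus at most $k$. Therefore

$$
\|d\pi(X)\|\le Ck\|X\| \tag{4.1}
$$

for Lie algebra elements $X$ supported on a subspace of dimension $12$.

**Lemma 4.2 (Decay at High Levels).** *Let $m$ exceed an absolute constant, and let $\pi$ be irreducible of level $k\ge1$. If $\gamma\in\mathcal G$ has $\|\gamma_i-I\|\le\frac12$ for $i=1,2,3$, then*

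$$
\|\Pi_{\mathcal H}\pi(\gamma)\Pi_{\mathcal K}\|\le m^{Cm}k^{-cm}.
$$

*Proof.* Let $\pi_i$ be a factor of level $k$. Put $r=\dim E$ and $\theta=k^{-1/12}$. The *corner* of $O\in SO(m)$ is its $r\times r$ compression $J$ to $E$.

*Rotations with corner of norm at most $1-\theta$.* Let $v,v'$ be unit vectors of $\pi_i$ fixed by $SO(E^\perp)$, and put $\varphi(O)=\langle\pi_i(O)v,v'\rangle$. The double coset of $O$ under $SO(E^\perp)$ contains

$$
\begin{pmatrix}J&-(I-JJ^T)^{1/2}\\(I-J^TJ)^{1/2}&J^T\end{pmatrix}\oplus I_{m-2r}.
$$

So $\varphi$ is a function of $J$, and (4.1) gives $|\varphi(J)-\varphi(J')|\le Ck\|J-J'\|^{1/2}$.

Suppose $\|J\|\le1-\theta$, and put $\alpha=|\varphi(J)|\le1$. On the ball of radius $c\theta\alpha^2/k^2$ about $J$, we have $|\varphi|\ge\alpha/2$, and all corners have norm at most $1-\theta/2$.

The corner of a Haar rotation has density proportional to $\det(I-J^TJ)^{(m-2r-1)/2}$ on the contractions [24, Chapter 7]. The normalizing constant is at least $c$, so the density is at least $c(\theta/2)^{3m}$ on our ball. Schur orthogonality gives

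$$
c\,\alpha^2\,(\theta/2)^{3m}\,(c\theta\alpha^2/k^2)^{36}\le\int|\varphi|^2=\frac1{\dim\pi_i}.
$$

Every factor in Weyl's dimension formula is at least $1$. The factors for the roots $e_1+e_j$ with $2\le j<\lfloor m/2\rfloor$ are at least $k/m$. Hence $\dim\pi_i\ge(k/m)^{\lfloor m/2\rfloor-2}$, and

$$
\alpha^{74}\le m^{Cm}k^{-m/4+C}. \tag{4.2}
$$

*The remaining rotations are rare.* Let $h$ be Haar in $SO(D)$. Suppose that the corner of $\gamma_i^{-1}h\gamma_i$ has norm greater than $1-\theta$. Then $\|h\gamma_i\xi-\gamma_i\xi'\|\le\sqrt{2\theta}$ for some unit vectors $\xi,\xi'\in E$.

Let $E'$ be the projection of $\gamma_iE$ onto $D$. The projection of $\gamma_i\xi$ has norm at least $\frac12$. So some unit vector $b\in E'$ has $\operatorname{dist}(hb,E')\le3\sqrt\theta$.

Take a $\sqrt\theta$-net of the unit sphere of $E'$ with at most $(3/\sqrt\theta)^6$ points. For a fixed net point $b$, the vector $hb$ is uniform on the unit sphere of $D$. It lies within $4\sqrt\theta$ of $E'$ with probability at most $C^m\theta^{(\dim D-6)/2}$. The exceptional event therefore has probability at most $C^mk^{-cm}$.

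Finally, for a $\mathcal K$-fixed unit vector $v$ of $\pi$,

$$
\|\Pi_{\mathcal H}\pi(\gamma)v\|^2=\mathbb E_h\big\langle\pi\big(\gamma^{-1}(h,h,h)\gamma\big)v,v\big\rangle .
$$

The integrand has modulus at most $1$. Since $\Pi_{\mathcal K}$ is a tensor product of three projections, outside the exceptional event the integrand also obeys the bound on $\alpha$ from (4.2). ∎

**Lemma 4.3 (Averages Are Nearly Polynomial).** *Fix a real-analytic map $w\mapsto\gamma(w)\in SO(12)^3\subset\mathcal G$, defined near $0\in\mathbb R^d$, with $\gamma(0)=I$. Let $m$ be large and $0<\rho\le m^{-C}$. For every unitary representation $\pi$ of $\mathcal G$, there is an operator-valued polynomial $\Theta$ of degree at most $m$ such that*

$$
\|\Pi_{\mathcal H}\pi(\gamma(w))\Pi_{\mathcal K}-\Theta(w)\|\le\rho^{cm}\qquad\text{for }\|w\|\le\rho .
$$

*The constants depend only on the fixed map.*

*Proof.* Split $\pi$ at level $k=\rho^{-1/2}$. Above this level, take $\Theta=0$ and apply Lemma 4.2.

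At levels at most $k$, write $\gamma(w)=\exp X(w)$ with $X$ analytic and $X(0)=0$. By (4.1), $\exp d\pi(X(w))$ is holomorphic and bounded by $C$ on the complex ball of radius $c/k$. On $\|w\|\le\rho$, its Taylor polynomial of degree $m$ has error at most $(Ck\rho)^{m+1}$. Both errors are at most $\rho^{cm}$. ∎

We can now prove the main theorem.

*Proof of Theorem 2.3(a).* Let $\mathcal S$ have SDP size $N$. Put

$$
\delta=\varepsilon^{1/19},\qquad n=\min\{l/3,\lfloor\delta^{-c_0}\rfloor\},
$$

where $c_0\in(0,1)$ is a small absolute constant. By the choice of $l_0$ and $\varepsilon_0$, we may assume that $n$ exceeds any given constant.

Keeping $n$ coordinates in each block yields $\mathcal Z_{3n}$ both as a section and as a projection of $\mathcal Z_l$. Passing to the corresponding section of $\mathcal S$, we may therefore assume $l=3n$.

*Step 1: a family of valid inequalities.* Take an orthogonal decomposition

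$$
\mathbb R^n=V\oplus E\oplus D_1\oplus D_2,\qquad\dim V=\dim E=6,\quad\dim D_2=\lceil n/2\rceil,
$$

and identify each of $V$ and $E$ with $\mathbb R^6$. Put $S_3=0$ and $L_i=(I+S_i)^{1/2}$ for $i=1,2,3$.

Write $z^i=(z_V^i,z_\perp^i)\in V\oplus V^\perp$. Define $\tau=z_V^3$ and the residuals $r_i=z^i-(L_i\tau,z_\perp^3)$ for $i=1,2$. Set

$$
f(z)=F(\tau)+3M\delta^{-9}\big(\|r_1\|^2+\|r_2\|^2\big)+2M\delta^9+\mu\big(3-\|z\|^2\big),
$$

where $\mu=C_0n\delta^{-9}$ and $C_0$ is a large constant.

We claim that $f\ge0$ on $\mathcal Z_l$. Since $\|z^i-r_i\|^2=\|z^3\|^2+S_i(\tau)$, we have

$$
S_i(\tau)=\|z^i\|^2-\|z^3\|^2-2\langle z^i,r_i\rangle+\|r_i\|^2 .
$$

The three ellipsoid slacks are nonnegative and sum to $4(3-\|z\|^2)$. The quantity $\|z^i\|^2-\|z^3\|^2$ is a difference of two of them. Also $\|z^i\|^2\le2$. Hence

$$
|S_i(\tau)|\le4(3-\|z\|^2)+\delta^9+3\delta^{-9}\|r_i\|^2 .
$$

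As $\mu\ge8M$, the claim follows from Lemma 3.1.

The group $SO(n)^3$ preserves $\mathcal Z_l$. So $f_O(z):=f(O^{-1}z)$ is nonnegative on $\mathcal Z_l$ for every $O\in SO(n)^3$. Write

$$
f_O(z)=\nu\,(1-z^TQ_Oz),\qquad\nu=3\mu+2M\delta^9 .
$$

We have $\|\nu Q_O-\mu I\|\le C\delta^{-9}$, so $Q_O$ is diagonally dominant when $C_0$ is large. By (B), $(1-\varepsilon)Q_O\in\mathcal S$.

Apply Lemma 4.1 and put $P(O)=\frac\nu{1-\varepsilon}P_{(1-\varepsilon)Q_O}$. Since $\varepsilon\nu\le C\delta^9$,

$$
\big|\operatorname{tr}(P(O)R_z)-f_O(z)\big|\le C\delta^9,\qquad\|P(O)\|_F\le C\delta^{-10}(N+1). \tag{4.3}
$$

The function $f$ is unchanged when one rotation $h\in SO(V^\perp)$ is applied to all three blocks. Therefore

$$
P\big(O\cdot(h,h,h)\big)=P(O)\qquad\text{for }h\in SO(V^\perp). \tag{4.4}
$$

*Step 2: embedding the translates of $g$.* Let $p,t\in[-2,2]^3$, and let $a_j(\cdot,\cdot)$ be the symmetric bilinear form of $a_j$. Define a linear map on $\mathbb R^6$ by

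$$
T_p\tau=\Big(\delta\tau_0,\ \ \tau'-\tau_0p,\ \ \delta^{-1}\big(\tau_{3+j}-2a_j(p,\tau')+a_j(p)\tau_0\big)_{j=1,2}\Big).
$$

Direct expansion gives

$$
T_p^TS_jT_p=S_j,\qquad T_p\zeta(t)=\delta\,\zeta\big((t-p)/\delta\big).
$$

Put

$$
B(p)=\delta^2T_p,\qquad v_i(t)=\delta\,(I+\delta^4S_i)^{1/2}\zeta(t)\in E .
$$

These are polynomials of degree two in $p$ and $t$, of norm at most $C\delta$. The norm $\|v_i(t)\|=\delta\|\zeta(t)\|$ does not depend on $i$.

For a small $6\times6$ matrix $B$, the map

$$
\begin{pmatrix}L_iB\\(I-B^TB)^{1/2}\end{pmatrix}(I+B^TS_iB)^{-1/2}:\ E\to V\oplus E
$$

is an isometry, and it is the inclusion when $B=0$. Gram–Schmidt extends it to a rotation $\gamma_i(B)\in SO(V\oplus E)$ that is analytic in $B$, with $\gamma_i(0)=I$.

Fix a unit vector $e\in D_2$. For small $v=(v_1,v_2,v_3)\in E^3$, choose in the same way analytic rotations $\gamma'_i(v)\in SO(E\oplus\mathbb Re)$ with

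$$
\gamma'_i(0)=I,\qquad\gamma_i'(v)e=v_i+(1-\|v_i\|^2)^{1/2}e .
$$

Neither of these two maps depends on $n$ or $\delta$.

Take any $\Omega\in SO(n)^3$, $k\in SO(V\oplus D_1)^3$ and $h\in SO(D_2)$. Define

$$
O=\Omega\,k\,\gamma(B(p))^{-1},\qquad z^i=\Omega_i\,h\,\gamma_i'(v(t))\,e . \tag{4.5}
$$

Each $z^i$ is a unit vector, so $z\in\mathcal Z_l$. Writing $B=B(p)$ and $\zeta=\zeta(t)$, we have, in $V\oplus E\oplus D_1\oplus D_2$,

$$
O_i^{-1}z^i=\Big(\delta L_iB\zeta,\ \ \delta(I-B^TB)^{1/2}\zeta,\ \ 0,\ \ (1-\delta^2\|\zeta\|^2)^{1/2}he\Big).
$$

At the point $O^{-1}z$ both residuals vanish, the squared norm is $3$, and $\tau=\delta^4\zeta((t-p)/\delta)$. So (4.3) yields

$$
\big|\operatorname{tr}(P(O)R_z)-\delta^8g((t-p)/\delta)\big|\le C\delta^9 \tag{4.6}
$$

for every choice of $\Omega$, $k$ and $h$.

*Step 3: averaging.* With $O$ and $z$ as in (4.5), take the Haar averages

$$
\bar P_\Omega(p)=\mathbb E_kP(O),\qquad\bar R_\Omega(t)=\mathbb E_hR_z .
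$$

These matrices are positive semi-definite, and (4.6) holds for $\operatorname{tr}(\bar P_\Omega(p)\bar R_\Omega(t))$.

Let $\pi$ be right translation on the matrix-valued $L^2$ functions on $SO(n)^3$. The function $R(\Omega):=R_{(\Omega_1e,\Omega_2e,\Omega_3e)}$ is fixed by $SO(e^\perp)^3$. As a function of $\Omega$,

$$
\bar R(t)=\Pi_{\mathcal H}\,\pi\big(\gamma'(v(t))\big)\,\Pi_{\mathcal K}R,
$$

where the subgroups are those of the pair $\mathbb Re\subset D_2$ in $\mathbb R^n$. Similarly, by (4.4),

$$
\bar P(p)=\Big(\Pi_{\mathcal H}\,\pi\big(\gamma(B(p))\big)\,\Pi_{\mathcal K}\Big)^{*}P,
$$

where now $\pi$ is restricted to $SO(V\oplus E\oplus D_1)^3$, and the subgroups are those of the pair $E\subset E\oplus D_1$.

Both ambient dimensions lie between $n/3$ and $n$. If $c_0$ is small, Lemma 4.3 applies to both formulas with $\rho=C\delta$. Choose an absolute constant $c_1>0$ such that the two operator errors are at most $\eta^{12}$, where $\eta=\delta^{c_1n}$.

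Suppose, for a contradiction, that

$$
N+1\le\eta^{-1/2}. \tag{4.7}
$$

Then all factors have Frobenius norm at most $1/\eta$. Taking real parts, we obtain symmetric matrix polynomials $\hat P_\Omega,\hat R_\Omega$ of degree at most $2n$ such that

$$
\mathbb E_\Omega\|\hat P_\Omega(p)-\bar P_\Omega(p)\|_F^2\le\eta^{22},\qquad\mathbb E_\Omega\|\hat R_\Omega(t)-\bar R_\Omega(t)\|_F^2\le\eta^{22}
$$

for all $p,t\in[-2,2]^3$.

*Step 4: restoring positivity.* Take a grid of mesh $\eta^4$ in $[-2,2]^3$. It has at most $C\eta^{-12}$ points. So there is an $\Omega$ for which both errors are at most $\eta^4$ at every grid point. Fix this $\Omega$.

By Markov's inequality, $\hat P$ and $\hat R$ have Frobenius norm at most $3/\eta$ on the whole cube. Each of their values there is within $\eta_1:=Cn^2\eta^3$ of the value of $\bar P$ or $\bar R$ at a nearest grid point. In particular, they are $\succeq-\eta_1I$ on the cube.

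Outside the cube, Chebyshev's growth bound shows that their norms at a point $t$ are at most $(3/\eta)\|t\|_\infty^{2n}$. Let $K$ be the least even integer with $K\ge2n+\log_2(3/(\eta\eta_1))$. Add

$$
\eta_1\big(1+t_1^K+t_2^K+t_3^K\big)I
$$

to each of the two polynomials, in its own variable. The resulting polynomials $\tilde P,\tilde R$ are positive semi-definite on all of $\mathbb R^3$.

On $[-1,1]^3$, the grid approximation and this correction add at most $Cn^2\eta^{3/2}\le\delta^9$ to the error in (4.6). Thus $\delta^{-4}\tilde P$ and $\tilde R$ satisfy (3.3).

Both $K$ and $\log(N+1)$ are at most $Cn\log(1/\delta)$. Proposition 3.3 gives

$$
1/\delta\le\big(n\log(1/\delta)\big)^C .
$$

Since $n\le\delta^{-c_0}$, this is false when $c_0$ and $\varepsilon_0$ are small enough. So (4.7) fails, and $N+1>\varepsilon^{-c_1n/38}$. By the choice of $n$, this proves (2.1). ∎

## 5. Conclusion and Outlook

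The small SDP reformulations of quadratic decision rules over one ellipsoid have no analogue over three, even if an inverse-polynomial error is allowed. For $\varepsilon\le l^{-1/c}$, the best SDP has size $(1/\varepsilon)^{\Theta(l)}$, as does a plain discretization of the uncertainty set. The bound is unconditional, and it holds although the robust constraints can be separated in polynomial time. Separable rules over the same set keep an exact second order cone reformulation.

The constants in our proof are poor, so the result is asymptotic. The argument needs three ellipsoids, because the averaging takes place in a large subspace on which the two differences of the defining forms vanish. It gives no bound on the size of approximations for two ellipsoids. The exact dependence on $\varepsilon$ when $l$ is much larger than $1/\varepsilon$ also remains to be determined.

## References

1. D. Woolnough, V. Jeyakumar, G. Li, Exact conic programming reformulations of two-stage adjustable robust linear programs with new quadratic decision rules, arXiv:2002.05223.
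2. A. Ben-Tal, L. El Ghaoui, A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.
3. A. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.* 10 (1993).
4. D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.* 26 (2016).
5. A. Ben-Tal, A. Nemirovski, C. Roos, Robust solutions of uncertain quadratic and conic-quadratic problems, *SIAM J. Optim.* 13 (2002).
6. S. Burer, A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints, arXiv:2303.01624.
7. S. Burer, K. Anstreicher, Applications of the Lorentz positive cone in nonconvex quadratic optimization, arXiv:2609.32017.
8. A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001).
9. C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.* 2 (2018).
10. M. Bodirsky, M. Kummer, A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.
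11. J. R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *STOC* 2015.
12. P. K. Kothari, A. D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.
13. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.
14. S. Gharibian, C. Hecht, D. Rudolph, Semidefinite extension complexity of the separable set, with applications to approximate disentanglers, arXiv:2609.09033.
15. OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, github.com/openai/math, 2026.
16. B. Klartag, O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, *STOC* 2011.
17. W. T. Gowers, Quasirandom groups, *Combin. Probab. Comput.* 17 (2008).
18. A. Ben-Tal, M. Teboulle, Hidden convexity in some nonconvex quadratically constrained quadratic programming, *Math. Program.* 72 (1996).
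19. J. Gouveia, T. Netzer, Positive polynomials and projections of spectrahedra, *SIAM J. Optim.* 21 (2011).
20. M.-D. Choi, T.-Y. Lam, B. Reznick, Real zeros of positive semidefinite forms I, *Math. Z.* 171 (1980).
21. H. Araki, S. Yamagami, An inequality for Hilbert–Schmidt norm, *Comm. Math. Phys.* 81 (1981).
22. J. Gouveia, P. A. Parrilo, R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013).
23. J. Briët, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, *Math. Program.* 153 (2015).
24. M. L. Eaton, *Group Invariance Applications in Statistics*, Institute of Mathematical Statistics, 1989.
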